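\documentclass{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Random walks on planar networks]{Inverse problems for random walks on planar graphs: four detectors generically determine a chain on a $4$-connected network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\thanks{2020 Mathematics Subject Classification. Primary: 60J10, 90B10. Secondary: 05C10, 93B30}

\begin{abstract}
Let $G$ be a finite planar graph carrying an unknown Markov chain with positive holding probabilities. Reversibility is not assumed. Attach paths of suitable lengths to a few vertices of one face, put a detector at the end of each path, and record when and where the chain, started at a root, is first detected. We show that if $G$ is $3$-connected, three detectors determine a generic chain up to finitely many possibilities. If $G$ is $4$-connected, four detectors determine a generic chain uniquely. They also determine $G$ among $4$-connected planar networks with no more vertices and edges. The numbers three and four do not depend on the size of $G,$ and in general neither can be lowered. We obtain related generic results for boxes in $\Z^d$ and for nonplanar networks in which each link is a state of the chain.
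\end{abstract}

\maketitle

\section{Introduction}

A communication network can be described by a graph, and a packet which is forwarded at random by a Markov chain on that graph. As a rule only a few of the devices can be instrumented. Network tomography asks what the arrival of packets at those devices reveals about the others (see \cite{CCLWY}).

For trees this problem was solved by de la Pe\~na, Gzyl and McDonald \cite{DGM}. They extend every leaf by a path on which the walk is known, and they recover all transition probabilities from the hitting times and places of two layers of detectors. Their recursion uses the absence of cycles, and it uses detectors beyond every leaf. Most networks have many cycles and few monitors, which raises the following question.
\begin{quote}
How many detectors are needed to recover a Markov chain on a network with cycles from times of flight? Must the number grow with the network?
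\end{quote}

To formulate an answer, let $G$ be a connected graph with $n$ vertices, a root, and $k$ vertices called terminals. A packet starts at the root. At each step it waits or moves to a neighbor, with unknown positive probabilities. At the $j$th terminal it may also enter an attached path with $3^jn$ intermediate vertices. There it performs a simple symmetric random walk until it returns to $G$ or reaches a detector at the far end. The data are the joint distribution of the time and place of detection, which we call the {\em hitting law}. With the definitions of section 2, our main result reads as follows.

\begin{theorem}\label{intro}
Let $G$ be a planar graph whose terminals lie on one face, and let the transition probabilities be generic.
\begin{enumerate}
\item If $G$ is $3$-connected and $k=3,$ only finitely many chains on $G$ have the given hitting law.
\item If $G$ is $4$-connected and $k=4,$ the hitting law determines the graph and the chain up to relabeling, among all chains on $4$-connected planar networks with no more vertices and edges.
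\end{enumerate}
Statement (1) is false for two terminals, and statement (2) is false for three.
\end{theorem}

The method also applies outside the plane. Suppose that each link is itself a state of the chain, so that links have their own delays. Then two detectors give generic finiteness on every $2$-connected graph, and three give generic uniqueness on every $3$-connected graph. For a large cubical box in $\Z^d,$ the least number of detectors which gives generic finiteness is exactly $d$ (Theorem \ref{nonplanar}). In all cases it suffices to know the hitting law up to time $3^{k+1}n$ (Corollary \ref{horizon}).

Earlier criteria require the number of terminals to grow, even on square grids. Static measurements on planar resistor networks \cite{CGV,CIM} supply only $k(k-1)/2$ numbers. The closest result which uses time of flight is due to Bl{\aa}sten, Isozaki, Lassas and Lu \cite{BILL}. They recover a graph and a reversible chain on it from passage times between terminals, under their Two-Points Condition. Symmetric weights can also be recovered from a zero forcing set \cite{BM,WTC}. Either hypothesis prevents every eigenfunction of every Schr\"odinger operator on the graph from vanishing at all terminals (cf.\ \cite[Proposition 2.6]{BILL}). On the $m\times m$ grid, whose adjacency matrix has an $m$-dimensional kernel, this forces $k\geq m.$ The generic reconstruction of vertex weights in \cite{GLY} assumes $k(k+1)/2\geq n-k.$ Generic finiteness is also the notion of local identifiability used for compartmental models; see \cite{MS} and, for trees, \cite{BGMSS}.

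In return for the bounded number of detectors we give up something. The theorems of \cite{DGM} and \cite{BILL} hold for every chain in their classes and are constructive. Ours exclude a null set of chains, require positive holding probabilities, and use longer paths than \cite{DGM}. We make no claim about stability or efficient reconstruction.

The proof has two parts. For finiteness we let the chain move very rarely, so that the data are dominated by shortest paths in a metric of our choosing. The Schnyder woods of \cite{S,F1} provide a metric in which the shortest paths from three vertices cover every edge. Covering edges by shortest paths is also the idea behind distance monitoring \cite{FKKMR}. For uniqueness we use the fact that any one terminal is then superfluous, and we move the boundary inward one vertex at a time. This step is inspired by Tanigawa's theorem \cite{T} that a generic bar framework which remains rigid when any vertex is deleted is globally rigid, and we borrow the word ``rigid'' from that subject.

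\section{Background and Notation}

A {\em network} $\Lambda=(V,E,B)$ is a finite simple graph with a set $B=\{b_1,\dots,b_k\}$ of labeled {\em terminals}, at least one in each component. We write $n=|V|.$ The vertices of $I=V\setminus B$ are {\em internal}, and an {\em internal set} is a nonempty subset of $I.$ The {\em neighbors} of a set are the vertices outside it which are adjacent to it.

\begin{definition}
A network is {\em $m$-connected} if every internal set has at least $m$ neighbors. It is {\em planar} if, after the edges between terminals are deleted, it can be drawn in a closed disc so that the drawing meets the boundary circle exactly in the terminals.
\end{definition}

An $m$-connected graph with at least $m$ terminals is an $m$-connected network. Every $4$-connected planar graph has four vertices which make it a planar network: take four vertices of one face, or the vertices of two adjacent triangular faces.

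\begin{definition}
Let $\Lambda$ be a connected network with a root $r\in V.$ A {\em chain} on $\Lambda$ is a matrix $A=(A_{uv})$ which is positive when $u=v$ or $uv\in E$ and zero otherwise, and whose row sums are $1$ at internal vertices and $1-q_j<1$ at $b_j.$ The chain is {\em generic} if its $2|E|+k$ parameters, the edge entries and the $q_j,$ are algebraically independent over $\Q.$
\end{definition}

Almost every chain is generic. Given integers $l_j\geq0,$ we {\em augment} $\Lambda$ by joining each $b_j$ to a new absorbing vertex $o_j$ through a path with $l_j$ intermediate vertices. The augmented chain $X$ starts at $r,$ follows $A$ on $V,$ steps from $b_j$ into the $j$th path with probability $q_j,$ and is a simple symmetric random walk at the intermediate vertices. If $\tau$ is the time of absorption, the {\em hitting law} is the distribution of $(\tau,X_\tau).$

\begin{definition}\label{determined}
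Fix $l_j=3^jn.$ We say that $\Lambda$ is {\em finitely determined} if each generic chain on $\Lambda$ shares its hitting law with only finitely many chains on $\Lambda.$

We say that $\Lambda$ is {\em uniquely determined} within a class of networks if the following holds. Let $A$ be a generic chain on $\Lambda.$ Let $A'$ be any chain on a network $\Lambda'$ of the class with the same terminals, any root, and at most as many vertices and at most as many edges. If the hitting laws for these same $l_j$ agree, then a graph isomorphism fixing the terminals carries $A'$ to $A.$
\end{definition}

In the next three theorems the networks are connected and the root is arbitrary.

\begin{theorem}\label{finite}
Every $3$-connected planar network is finitely determined.
\end{theorem}

\begin{theorem}\label{unique}
Every $4$-connected planar network is uniquely determined within the class of $4$-connected planar networks.
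\end{theorem}

Let $\Lambda^\circ$ denote the network obtained from $\Lambda$ by inserting an internal vertex in the middle of each edge.

\begin{theorem}\label{nonplanar}
\begin{enumerate}
\item If $\Lambda$ is $2$-connected, then $\Lambda^\circ$ is finitely determined.
\item If $\Lambda$ is $3$-connected, then $\Lambda^\circ$ is uniquely determined within the class of all such subdivisions of $3$-connected networks.
\item For $m\geq2,$ the box $\{0,\dots,m-1\}^d\subset\Z^d$ with the $d$ unit vectors as terminals is finitely determined. If $m\geq 2d,$ no set of fewer than $d$ terminals has this property.
\end{enumerate}
\end{theorem}

Before turning to the proofs, we compute the hitting law and show that the hypotheses of Theorem \ref{intro} are needed. Let $J$ be the inclusion $\C^B\to\C^V,$ let $Q=\diag(q_j),$ and put
\[
R(z)=(z-A)^{-1},\qquad M(z)=J^TR(z)J,\qquad \pi(z)=e_r^TR(z)JQ.
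\]
We call $M$ the {\em response} of $A.$ By the Schur complement formula,
\begin{equation}\label{schur}
M(z)^{-1}=z-A_{BB}-A_{BI}(z-A_{II})^{-1}A_{IB}.
\end{equation}
For indeterminates $s=(s_1,\dots,s_k),$ define the row vector
\begin{equation}\label{y}
y(z,s)=e_r^T\bigl(z-A-JQ\diag(s)J^T\bigr)^{-1}JQ=\pi\,\bigl(1-\diag(s)MQ\bigr)^{-1}.
\end{equation}

Let $\chi_{-1}=0,$ $\chi_0=1,$ $\chi_{l+1}=2z\chi_l-\chi_{l-1}$ be the Chebyshev polynomials of the second kind. Give weight $z^{-t}$ to a duration $t.$ A walk which has just entered the $j$th path returns to $b_j$ with generating function $\alpha_j=\chi_{l_j-1}/\chi_{l_j},$ and is absorbed without returning with generating function $1/\chi_{l_j}.$ Hence the row vector $G_v=\sum_tz^{-t-1}\prob(X_t=v),$ $v\in V,$ satisfies $zG=e_r^T+GA+GJQ\diag(\alpha)J^T.$ Decomposing at the last visit to $V$ gives
\begin{equation}\label{law}
\sum_tz^{-t}\,\prob(\tau=t,\ X_\tau=o_j)=\frac{y_j(z,\alpha(z))}{\chi_{l_j}(z)}.
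\end{equation}
Thus $(\pi,MQ)$ determines the hitting law of every augmentation. In particular it determines the laws for any number of boundary layers.

When $A$ has simple eigenvalues, the $(k+1)\times k$ matrix formed by $\pi$ and $MQ$ is a sum of $n$ simple pole terms with residues of rank at most one. Each term depends on $2k+1$ parameters. The constant rank theorem therefore gives:

\begin{lemma}\label{count}
If $2|E|+k>(2k+1)n,$ then almost every chain lies in a continuum of chains which have the same hitting law in every augmentation.
\end{lemma}

A maximal planar graph has $3n-6$ edges. If $n\geq11,$ it is therefore not finitely determined by any two terminals.

Our second example shows how finite ambiguity arises. Let $\Lambda$ be the octahedron, with the three vertices of a face as terminals and with root $b_1.$ Number the internal vertices so that the $i$th is opposite to $b_i.$ The only zeros required of a chain are then the diagonals of $A_{IB}$ and $A_{BI}.$ Let $K$ be the circulant matrix with $K_{ii}=0,$ $K_{i,i+1}=\beta,$ $K_{i,i-1}=\gamma,$ where $\beta\neq\gamma$ are small and positive. Take a chain with $A_{IB}=K$ and $A_{BI}=K^T$ in which $A_{II}$ is circulant.

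For $U=1\oplus U_0,$ the matrix $U^{-1}AU$ has the same response as $A.$ It has the same zeros and row sums if
\begin{equation}\label{octa}
\diag(U_0^{-1}A_{IB})=0,\qquad \diag(A_{BI}U_0)=0,\qquad U_0\one=\one.
\end{equation}
These nine equations have the solution $U_0=K(K^T)^{-1},$ which exchanges $\beta$ and $\gamma.$ Their linearization in the direction $U_0Y$ is
\[
\beta Y_{i,i+1}+\gamma Y_{i,i-1}=0,\qquad \beta Y_{i+1,i}+\gamma Y_{i-1,i}=0,\qquad Y\one=0.
\]
It follows that $Y_{i,i+1}=(\gamma/\beta)^2Y_{i-2,i-1}$ for all $i$ modulo $3,$ and so $Y=0.$ By the implicit function theorem the second solution persists for all nearby chains. No nontrivial automorphism of the octahedron fixes the terminals, so we have proved:

\begin{lemma}\label{octahedron}
On the octahedron, which is $4$-connected, with the three vertices of a face as terminals and one of them as root, there is a nonempty open set of chains each of which has the same hitting laws as a nonisomorphic chain.
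\end{lemma}

Theorem \ref{intro} follows from these two lemmas and Theorems \ref{finite} and \ref{unique}.

\section{Proof of Theorem \ref{finite}}

We first show that one hitting law contains the whole response. A long known part takes the place of a second measurement, as it does in the theorem of Hochstadt and Lieberman \cite{HL}.

\begin{lemma}\label{tails}
Let $l_j=3^jn.$ Two chains on at most $n$ vertices with the same hitting law have the same response.
\end{lemma}

\begin{proof}
Let $y$ and $y'$ be their functions \eqref{y}. By Cramer's rule, each coordinate of $y-y'$ has a numerator $F(z,s)$ of degree at most $2n$ in $z$ and at most $2$ in each $s_j.$ By \eqref{law}, $F(z,\alpha(z))=0.$

Suppose $F\neq0.$ Substitute $s_1=\alpha_1,\ s_2=\alpha_2,\dots$ in turn, and let the $j$th substitution be the first to give zero. Just before it, multiply by $\prod_{i<j}\chi_{l_i}^2$ and take a nonzero coefficient of a monomial in $s_{j+1},\dots,s_k.$ The result is a nonzero polynomial in $(z,s_j)$ with the root $s_j=\alpha_j.$ Its degree in $z$ is at most
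\[
2n+2\sum_{i<j}l_i=l_j-n.
\]
Consecutive Chebyshev polynomials are coprime, so $\chi_{l_j}$ divides its leading coefficient in $s_j.$ This is impossible, since $\chi_{l_j}$ has degree $l_j.$

Hence $y=y'.$ Setting $s=0$ recovers $\pi.$ The derivative in $s_j$ at $s=0$ is $\pi_j$ times the $j$th row of $MQ,$ and $\pi_j\neq0$ by connectedness. So $MQ$ is recovered, and $Q=\lim_{z\to\infty}zMQ.$
\end{proof}

It is convenient to drop the conditions on signs and row sums. Let $\cS(\Lambda)$ be the space of complex $V\times V$ matrices supported on the diagonal and the edges. It has dimension $n+2|E|.$ A {\em generic matrix} is an element of $\cS(\Lambda)$ whose $n+2|E|$ entries are algebraically independent over $\Q.$ We write $\Q(A)$ for the field generated by the entries of $A,$ and $F(A)$ for the subfield generated by the entries of the Laurent coefficients $J^TA^iJ$ of the response.

\begin{lemma}\label{eigen}
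A generic matrix on any graph has simple eigenvalues. The support of each left or right eigenvector is a whole component of the graph.
\end{lemma}

\begin{proof}
The discriminant is nonzero at a suitable diagonal matrix, which proves the first claim. We may now assume that the graph is connected. Fix a vertex $v.$ Consider a matrix with distinct diagonal entries $a_x,$ with ones on the arcs of a spanning tree directed toward $v,$ and with zeros elsewhere. Then $R_{uv}=\prod(z-a_x)^{-1},$ where $x$ runs over the tree path from $u$ to $v.$ These functions are linearly independent, since the deepest vertex in a relation would contribute a pole of its own. So the vectors $A^ie_v$ span $\C^V$ for this matrix, and hence for a generic one. No left eigenvector can then vanish at $v.$ For right eigenvectors, transpose.
\end{proof}

A {\em gauge transform} of $A$ is a matrix $D^{-1}AD,$ where $D$ is invertible, diagonal, and equal to $1$ on $B.$ It has the same response as $A.$ The corresponding {\em gauge directions} are the commutators $[H,A]$ with $H$ diagonal and zero on $B.$ If the edge entries of $A$ are nonzero, they form a space of dimension $n-k.$

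\begin{definition}
A matrix $A\in\cS(\Lambda)$ is {\em regular} if its edge entries are nonzero and the differential $dM$ of the response at $A$ has only gauge directions in its kernel. The network is {\em rigid} if it has a regular matrix.
\end{definition}

Since $dM$ has maximal rank at generic matrices, every generic matrix of a rigid network is regular.

\begin{lemma}\label{terminals}
Regularity is unaffected by adding or deleting edges between terminals, or isolated terminals. It is preserved when further vertices are declared to be terminals.
\end{lemma}

\begin{proof}
The last term of \eqref{schur} vanishes at infinity. So $\Delta\in\ker dM$ exactly when $\Delta_{BB}=0$ and the derivative of that term in the direction $\Delta$ vanishes. This proves the first statement.

Now let $B\subset B_1.$ An element of the kernel for $B_1$ lies in the kernel for $B,$ so it equals $[H,A]$ with $H$ zero on $B.$ It changes $R$ by $[H,R].$ Hence $H_{vv}R_{vb}=0$ for $v\in B_1$ and $b\in B.$ If $R_{vb}$ vanished for all $b\in B,$ then $e_ve_v^T$ would lie in the kernel for $B,$ contrary to regularity. Thus $H$ is zero on $B_1.$
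\end{proof}

\begin{lemma}\label{algebraic}
A regular matrix $A$ has a gauge transform whose entries are algebraic over $F(A).$ If $A$ is also generic, then $F(A)$ has transcendence degree at least $2|E|+k.$
\end{lemma}

\begin{proof}
Choose a spanning forest with one terminal in each tree, directed toward the terminals. Let $\bar A$ be the gauge transform with ones on its arcs. If an entry of $\bar A$ were transcendental over $F(A),$ there would be a derivation $\delta$ of $\C$ which kills $F(A)$ and has $\delta\bar A\neq0.$ By the chain rule $\delta\bar A\in\ker dM,$ so $\delta\bar A=[H,\bar A].$ This matrix vanishes on the arcs of the forest, which forces $H=0,$ a contradiction. The second statement follows because $A$ is a rational function of $\bar A$ and $n-k$ further numbers.
\end{proof}

For a chain $A$ the matrix $1-A_{II}$ is invertible. Therefore
\begin{equation}\label{harmonic}
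h=\one\ \text{ is the only vector with } h=1 \text{ on } B \text{ and } Ah=h \text{ on } I.
\end{equation}

\begin{lemma}\label{rigidfinite}
A generic chain has a gauge transform which is a generic matrix. A connected rigid network is finitely determined.
\end{lemma}

\begin{proof}
Let $A$ be a generic chain, and let the $n-k$ free entries of $D$ be algebraically independent over $\Q(A).$ By \eqref{harmonic}, $D^{-1}\one$ is a rational function of $D^{-1}AD.$ So $\Q(D^{-1}AD)$ contains $D$ and $A,$ and has transcendence degree $n+2|E|.$ This is the first claim.

If $\Lambda$ is rigid, then $F(A)$ has transcendence degree at least $2|E|+k.$ Consider the matrices in $\cS(\Lambda)$ with the same response as $A$ and with internal row sums $1.$ Each generates a field which contains $F(A)$ and has $2|E|+k$ generators, so each is algebraic over $F(A).$ They form a countable complex variety, hence a finite set. Now apply Lemma \ref{tails}.
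\end{proof}

We next give a criterion for regularity. Let $\Lambda$ be connected, and give each edge a positive integer length $\ell.$ A {\em geodesic} is a shortest path for $\ell.$ An edge is {\em exposed} if it lies on a path which is the only geodesic from some terminal to some vertex. We call $\ell$ {\em adapted} if each edge can be written as $uv$ so that, for some terminal $b,$
\begin{equation}\label{adapted}
\begin{gathered}
\text{all geodesics from $b$ to $v$ end with $uv$, and every edge which}\\
\text{lies on some but not all of them is exposed.}
\end{gathered}
\end{equation}
If every edge is exposed, then $\ell$ is adapted. The more general condition will be needed in section 4.

Let $W\in\cS(\Lambda)$ have distinct diagonal entries $a_u$ and nonzero edge entries $w_{uv}.$ Let $W(\epsilon)$ be obtained by multiplying each $w_{uv}$ by $\epsilon^{\ell(uv)}.$ For $b\in B$ and $u\in V,$ put
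\[
f_{bu}=\sum\prod_{i=1}^m\frac{w_{x_{i-1}x_i}}{a_u-a_{x_{i-1}}},\qquad
g_{ub}=\sum\prod_{i=1}^m\frac{w_{x_ix_{i-1}}}{a_u-a_{x_{i-1}}},
\]
where the sums run over the geodesics $b=x_0,\dots,x_m=u.$ In particular $f_{bb}=g_{bb}=1.$

\begin{lemma}\label{geodesic}
If $\ell$ is adapted and all $f_{bu}$ and $g_{ub}$ are nonzero, then $W(\epsilon)$ is regular for all small $\epsilon>0.$
\end{lemma}

\begin{proof}
The matrix $W(\epsilon)$ has a simple eigenvalue $\lambda_u$ near $a_u.$ Let $\phi_u$ and $\psi_u$ be its right and left eigenvectors, normalized to be $1$ at $u.$ All of these are analytic in $(W,\epsilon)$ near $\epsilon=0.$ Iterating
\[
(\lambda_u-a_x)\phi_u(x)=\sum_{x'\neq x}\epsilon^{\ell(xx')}w_{xx'}\phi_u(x'),\qquad x\neq u,
\]
expresses $\phi_u(b)$ as a convergent sum over walks from $b$ to $u.$ The same holds for $\psi_u,$ and so
\[
\phi_u(b)=\epsilon^{\dist(b,u)}(f_{bu}+O(\epsilon)),\qquad
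\psi_u(b)=\epsilon^{\dist(b,u)}(g_{ub}+O(\epsilon)).
\]
The residue of $M_{bc}$ at $\lambda_u$ is $\phi_u(b)\psi_u(c)/(\psi_u\phi_u),$ and $\psi_u\phi_u=1+O(\epsilon).$ Hence
\[
\Psi_\epsilon(W)=\Bigl(\lambda_u,\ \epsilon^{-\dist(b,u)-\dist(u,c)}\operatorname{Res}_{\lambda_u}M_{bc}\Bigr)_{u\in V,\ b,c\in B}
\]
is analytic up to $\epsilon=0,$ where it equals $(a_u,\ f_{bu}g_{uc}).$

Let $\delta W\in\ker d\Psi_0.$ Then $\delta a_u=0,$ and there is a function $h$ with
\[
\delta\log f_{bu}=h(u)=-\delta\log g_{uc}\qquad\text{for all } b,c\in B.
\]
Since $f_{bb}=1,$ this function vanishes on $B.$ The gauge direction $\delta w_{xx'}=(h(x')-h(x))w_{xx'}$ produces the same $h.$ After subtracting it we may assume $h=0.$

Let $uv$ and $b$ be as in \eqref{adapted}. The geodesics from $b$ to $u$ are those to $v$ with the last edge removed. Suppose $\delta W$ vanishes on the edges which are not common to all of them. Then $\delta\log f_{bv}$ is the sum of $\delta\log w$ over the common edges, and $\delta\log f_{bu}$ is the same sum without $uv.$ Hence $\delta w_{uv}=0.$ The same argument with $g$ gives $\delta w_{vu}=0.$ We apply this first to the exposed edges, using unique geodesics, and then to all other edges. It follows that $\ker d\Psi_0$ has dimension $n-k.$

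For small $\epsilon$ we therefore have $\dim\ker d\Psi_\epsilon\leq n-k.$ The poles of the response are distinct and their residues are nonzero. So a variation which preserves the response to first order also preserves $\Psi_\epsilon$ to first order. Thus $\dim\ker dM\leq n-k$ at $W(\epsilon).$
\end{proof}

The lengths will come from the following theorem. It is due to Schnyder \cite{S} for triangulations and to Felsner \cite{F1} in general; see also \cite[Chapter 2]{F2}. The trees are those of a Schnyder wood, and $\theta(v)$ counts the faces in the three regions of $v.$

\begin{theorem}\cite{S,F1}\label{schnyder}
Let $G$ be a $3$-connected plane graph with outer face $v_1v_2v_3$ and $N$ bounded faces. There are spanning trees $T_i$ directed toward $v_i,$ $i=1,2,3,$ which together contain every edge, and a map $\theta:V\to\Z^3$ with $\theta_1+\theta_2+\theta_3=N$ and $\theta(v_i)=Ne_i,$ with the following property. If $u\to v$ is an arc of $T_i,$ then
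\[
\theta_i(v)>\theta_i(u),\qquad \theta_j(v)\leq\theta_j(u)\quad(j\neq i),
\]
and all three inequalities are strict unless $v\to u$ is an arc of another tree.
\end{theorem}

\begin{lemma}\label{metric}
For the lengths $\ell(uv)=\max_j|\theta_j(u)-\theta_j(v)|,$ the path in $T_j$ is the only geodesic from any vertex to $v_j.$ An edge at $v_1$ which is not on the outer face belongs to $T_1$ only.
\end{lemma}

\begin{proof}
We claim that $\theta_j(v)-\theta_j(u)=\ell(uv)$ exactly when $u\to v$ is an arc of $T_j.$ Suppose $u\to v$ is an arc of some $T_i.$ Only $\theta_i$ increases along it, and it increases by the sum of the two decreases. So equality holds for $j=i$ and for no other $j.$ If $u\to v$ is in no tree, then $v\to u$ is an arc of some $T_i$ and all inequalities are strict. From $u$ to $v,$ the coordinate $\theta_i$ then decreases by $\ell(uv)$ and the other two increase by less. This proves the claim.

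A path from $u$ to $v_j$ thus has length at least $N-\theta_j(u),$ with equality exactly when it follows $T_j.$ Finally, an arc into $v_1$ can increase only $\theta_1.$ By the claim, the arcs out of $v_1$ in $T_2$ and $T_3$ are $v_1\to v_2$ and $v_1\to v_3.$
\end{proof}

\begin{lemma}\label{planarrigid}
Every $3$-connected planar network is rigid.
\end{lemma}

\begin{proof}
By Lemma \ref{terminals} we may assume that $\Lambda$ is drawn in the disc and has an internal vertex, so that $k\geq3.$ Fix a terminal $b.$ Form a graph $\hat\Lambda$ as follows. Put a new vertex $b'$ on the circle next to $b.$ Join consecutive vertices on the circle, unless they are already adjacent. Then join all of them to a new vertex $b''$ outside the disc.

The graph $\hat\Lambda$ is planar, and $bb'b''$ bounds a face. It is also $3$-connected. Indeed, after two vertices are deleted, what remains of $B\cup\{b',b''\}$ is connected, and any other component would be an internal set with at most two neighbors.

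Apply Lemma \ref{metric} with $(v_1,v_2,v_3)=(b,b',b'').$ With these three terminals every edge is exposed, and each $f$ and $g$ consists of one nonzero term. So $\hat\Lambda$ is rigid by Lemma \ref{geodesic}. By Lemma \ref{terminals} we may declare all of $B$ terminal and then remove what we added.
\end{proof}

\begin{proof}[Proof of Theorem \ref{finite}]
Combine Lemmas \ref{planarrigid} and \ref{rigidfinite}.
\end{proof}

\section{Proof of Theorem \ref{unique}}

Let $A$ and $A'$ be square matrices indexed by sets $V$ and $V'$ which contain $B.$ An {\em intertwiner} from $A$ to $A'$ is an invertible $V\times V'$ matrix $U$ with $AU=UA',$ whose rows and columns indexed by $B$ are those of the identity.

We use Kalman's theorem on minimal realizations \cite{K} in the following form. Suppose that no left or right eigenvector of $A$ vanishes on $B,$ that $|V'|\leq|V|,$ and that the responses agree. Then $|V'|=|V|,$ and there is exactly one intertwiner. It is the unique solution of the linear equations $U(A')^iJ=A^iJ,$ $i\geq0,$ so its entries lie in $\Q(A,A').$ By Lemma \ref{eigen} this applies when $A$ is generic.

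\begin{lemma}\label{partner}
Let $\Lambda$ be rigid, let $A\in\cS(\Lambda)$ be generic, and suppose there is an intertwiner from $A$ to $A'\in\cS(\Lambda'),$ where $|E'|\leq|E|.$ Then $A'$ has a generic gauge transform.
\end{lemma}

\begin{proof}
Let $A''=D^{-1}A'D,$ where the free entries of $D$ are algebraically independent over $\Q(A').$ The columns of the matrices $(A')^iJ$ span $\C^{V'},$ so each vertex is joined to $B$ by a path of nonzero entries of $A'.$ Thus $D$ is rational in $A'$ and $A''.$ It follows that $\Q(A'')$ has transcendence degree at least $n-k$ over its subfield $F(A)=F(A').$ By Lemma \ref{algebraic}, its transcendence degree over $\Q$ is at least $n+2|E|\geq\dim\cS(\Lambda').$
\end{proof}

Our goal is to show that $U$ is {\em monomial}, that is, has one nonzero entry in each row and column. We use two notions.

\begin{definition}
A vertex $v$ of $\Lambda$ is {\em pinned} if, for every intertwiner $U$ from a generic $A\in\cS(\Lambda)$ to any matrix $A',$ row $v$ of $U$ and column $v$ of $U^{-1}$ are proportional to vectors algebraic over $\Q(A').$

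For a given $U,$ a set $C\subset V$ is {\em matched} with $C'\subset V'$ if $U_{xx'}=0$ whenever exactly one of $x\in C$ and $x'\in C'$ holds. We then write $U_C$ for the $C\times C'$ block of $U.$
\end{definition}

\begin{lemma}\label{pinned}
Let $B\subset K\subset V.$ Suppose that for each generic $A$ there is a matrix $Y,$ equal to the identity in the rows and columns of $K,$ such that $Y^{-1}AY$ is a regular matrix of some network with terminals $B.$ Then each vertex of $K$ is pinned. In particular, each vertex of a rigid network is pinned.
\end{lemma}

\begin{proof}
By Lemma \ref{algebraic}, some gauge transform $D^{-1}Y^{-1}AYD$ is algebraic over $F(A),$ which lies in $\Q(A').$ The intertwiner from this matrix to $A'$ is $D^{-1}Y^{-1}U.$ So it and its inverse are algebraic over $\Q(A').$ Now read off row $v$ of the former and column $v$ of the latter.
\end{proof}

Call $\Lambda$ {\em redundantly rigid} if $\Lambda-v$ is a rigid network for every vertex $v,$ terminal or not. By Lemma \ref{planarrigid}, $4$-connected planar networks are redundantly rigid. By Lemma \ref{terminals}, the property survives when we declare new terminals or delete edges between terminals.

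\begin{lemma}\label{neighbors}
Let $\Lambda$ and $\Lambda'$ be redundantly rigid, with no edges between terminals. Let $U$ be an intertwiner between generic matrices $A\in\cS(\Lambda)$ and $A'\in\cS(\Lambda').$ Then the sets $C$ and $C'$ of neighbors of a terminal $b$ in the two networks are matched.
\end{lemma}

\begin{proof}
Deleting row and column $b$ from $U$ gives an intertwiner between the restrictions $A_0$ and $A_0'$ to $\Lambda-b$ and $\Lambda'-b.$ For an internal vertex $x\notin C,$
\[
0=A_{xb}=\sum_{c\in C'}U_{xc}A'_{cb},\qquad 0=A_{bx}=\sum_{c\in C'}A'_{bc}(U^{-1})_{cx}.
\]
The vertex $x$ is pinned in $\Lambda-b,$ and the numbers $A'_{cb},A'_{bc}$ are algebraically independent over $\Q(A_0').$ So every term vanishes. Hence $U$ maps $\C^{C'}$ into $\C^C,$ and $U^{-1}$ maps $\C^{V\setminus C}$ into $\C^{V'\setminus C'}.$ Exchanging the networks shows that $|C|=|C'|,$ so both maps are onto.
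\end{proof}

It remains to tell the neighbors of $b$ apart. We will do so by contracting some of them into $b.$ This can destroy rigidity, and the next lemma locates the damage. Given $b,$ a {\em pocket} is a connected internal set with only one neighbor other than $b.$

\begin{lemma}\label{pockets}
Let $\Lambda$ be a planar network with $k\geq4,$ and let $b$ be a terminal. Suppose that every internal set has at least one neighbor other than $b,$ and at least three if it is not adjacent to $b.$ Then every vertex which lies in no pocket is pinned.
\end{lemma}

\begin{proof}
Delete $b$ and make the other terminals pairwise adjacent. The resulting graph is connected. Let $K$ consist of $b$ and the vertices of the block (maximal $2$-connected subgraph) containing the other terminals. Each component $S$ of $\Lambda-K$ is a pocket, whose neighbors are $b$ and one vertex $p=p(S)$ of the block. It suffices to show that the vertices of $K$ are pinned.

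We use two auxiliary networks. In $\Lambda_0$ each $S$ is replaced by the edge $pb,$ and parallel edges are merged. In $\Lambda^\flat$ each $S$ is replaced by $|S|$ pairwise nonadjacent vertices, each adjacent to $p$ and $b.$

The network $\Lambda_0$ is planar, and we claim that it is $3$-connected. An internal set of $\Lambda_0$ has at least two neighbors in the block. Suppose it has only two. Its union with the components $S$ attached to its vertices then has only two neighbors other than $b$ in $\Lambda.$ By hypothesis this union is adjacent to $b,$ so the set is adjacent to $b$ in $\Lambda_0.$

Let $A$ be generic. Let $Y$ be the block diagonal matrix which is the identity on $K$ and diagonalizes each $A_{SS}.$ Then $W=Y^{-1}AY$ belongs to $\cS(\Lambda^\flat).$ By Lemma \ref{eigen} and genericity, its diagonal entries are distinct and its edge entries are nonzero. By Lemma \ref{pinned} it suffices to show that $W$ is regular for some choice of $Y.$ For this purpose we may discard the edges of $\Lambda$ between terminals.

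Form $\hat\Lambda_0$ as in Lemma \ref{planarrigid}. Add the same new vertices and edges to $\Lambda^\flat,$ extend $W$ to them by new algebraically independent entries, and take $b,b',b''$ as terminals. Use the lengths of Lemma \ref{metric} on $\hat\Lambda_0,$ multiplied by a large integer. For each vertex $s$ which replaces a vertex of $S,$ put
\[
\ell(sb)=\ell(pb),\qquad \ell(sp)=1.
\]

The edge $pb$ of $\hat\Lambda_0$ lies only in the tree $T_1$ directed toward $b.$ So the geodesics from $b'$ and $b''$ remain unique. They follow $T_2$ and $T_3,$ and they reach $s$ through $p.$ The edge $bs$ is the only geodesic from $b$ to $s.$ Thus the edges $sp$ and $sb,$ and all edges of $T_2$ and $T_3,$ are exposed. The other geodesics from $b$ follow $T_1,$ except that an initial edge $bp$ which is absent from the enlarged $\Lambda^\flat$ is replaced by any one of the paths $bsp.$ Hence $\ell$ is adapted.

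Each $f$ is a single nonzero term, or such a term times
\[
\sum_s\frac{w_{bs}w_{sp}}{a_u-a_s},
\]
where $u$ is a vertex of $\hat\Lambda_0$ and $s$ runs over the replacement vertices adjacent to $p.$ This sum is nonzero, because the $a_s$ are distinct and $a_u$ is transcendental over the field generated by the $a_s$ and the numerators. The same holds for $g.$ By Lemmas \ref{geodesic} and \ref{terminals}, $W(\epsilon)$ is regular for $\Lambda^\flat$ for some rational $\epsilon>0.$

Finally, $W(\epsilon)=Y^{-1}A_\epsilon Y,$ where $A_\epsilon$ is obtained from $A$ by multiplying entries outside the blocks $A_{SS}$ by nonzero rational numbers. So $A_\epsilon$ is generic, and some field automorphism of $\C$ carries it to $A.$ This automorphism carries $Y$ to another admissible choice of $Y,$ and it preserves regularity.
\end{proof}

In the next two lemmas, $\Lambda$ is a $4$-connected planar network with no edges between terminals, drawn in the disc. We fix a terminal $b$ which is not isolated, and we list its neighbors $x_1,\dots,x_m$ in the order in which their edges leave $b.$ For $P=\{x_1,\dots,x_j\},$ let $\Lambda/P$ be the planar network obtained by contracting $P$ into $b.$

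\begin{lemma}\label{topology}
Let $P=\{x_1,\dots,x_j\}$ with $j\geq2.$
\begin{enumerate}
\item Only consecutive vertices of $P$ can be adjacent.
\item The network $\Lambda/P$ satisfies the hypotheses of Lemma \ref{pockets}.
\item Each of $x_1$ and $x_j$ has a neighbor outside $P\cup\{b\}$ which has no other neighbor in $P$ and lies in no pocket of $\Lambda/P.$
\end{enumerate}
\end{lemma}

\begin{proof}
A cycle through the edges $bx_h$ and $bx_i,$ $h<i,$ encloses no terminal. It does enclose each $x_l$ with $h<l<i$ which is not on it. If $x_h$ and $x_i$ were adjacent with $i>h+1,$ the vertices inside the triangle $bx_hx_i$ would form an internal set with at most three neighbors. This proves (1).

For (2), note that $k\geq4$ and that an internal set of $\Lambda/P$ which is not adjacent to $b$ has at least four neighbors. It remains to exclude a connected internal set $S$ whose neighbors in $\Lambda$ all lie in $P\cup\{b\}.$ Let $x_h$ and $x_i$ be its first and last neighbors in $P;$ they are distinct. Join them by a path through $S,$ and close the cycle through $b.$ The union of $S$ and the enclosed vertices has no neighbors but $b,x_h,x_i,$ a contradiction.

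For (3) we treat $x_1;$ the argument for $x_j$ is its mirror image. Let $x_1v$ be the edge next to $x_1b$ in the rotation at $x_1,$ on the side of $x_1b$ which faces away from $bx_2.$ If $\Gamma$ is a cycle $b,x_1,v,\dots,x_i$ with $i>1,$ then all other edges at $x_1$ lie inside $\Gamma.$ So $x_1$ and the enclosed vertices form an internal set $\Gamma^+$ whose neighbors all lie on $\Gamma.$

If $v$ were equal or adjacent to some $x_i$ with $1<i\leq j,$ we would obtain a set $\Gamma^+$ with at most three neighbors. Suppose next that $v$ lies in a pocket $S.$ The neighbors of $S$ in $\Lambda$ lie in $P\cup\{b,p\}$ for some $p.$ There are at least four of them, so the last neighbor $x_i$ of $S$ in $P$ has $i>1.$ Let $\Gamma$ run from $v$ to $x_i$ through $S.$ Then $S\cup\Gamma^+$ has no neighbors but $b,x_i,p,$ which is again impossible.
\end{proof}

The next lemma is the inductive step.

\begin{lemma}\label{key}
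Let $\Lambda'$ be redundantly rigid, with no edges between terminals. Let $U$ be an intertwiner between generic matrices $A\in\cS(\Lambda)$ and $A'\in\cS(\Lambda').$ Then $\{x_1\}$ is matched with a vertex of $\Lambda'.$
\end{lemma}

\begin{proof}
By Lemma \ref{neighbors} there is a least $j\geq1$ for which $P=\{x_1,\dots,x_j\}$ is matched, say with $P'.$ Suppose $j\geq2.$ Write $\Omega=V\setminus P$ and $\Omega'=V'\setminus P'.$

Choose a column vector $\xi$ and a row vector $\eta,$ indexed by $P',$ whose entries are algebraically independent over $\Q(A,A').$ The entries of $U_P\xi$ and $\eta U_P^{-1}$ are then also algebraically independent over that field. Put
\begin{align*}
\tilde A&=A_{\Omega\Omega}+A_{\Omega P}\,U_P\xi\,e_b^T+e_b\,\eta U_P^{-1}A_{P\Omega},\\
\tilde A'&=A'_{\Omega'\Omega'}+A'_{\Omega'P'}\,\xi\,e_b^T+e_b\,\eta\,A'_{P'\Omega'}.
\end{align*}
Then $U_\Omega$ is an intertwiner from $\tilde A$ to $\tilde A'.$ Moreover $\tilde A$ is a generic matrix of $\Lambda/P.$ Indeed, its diagonal and edge entries are nonzero linear forms in disjoint sets of entries of $A,$ and $A$ is generic over the field of their coefficients.

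Let $W_1=A'_{\Omega'P'}\diag(\xi)$ and $W_2=\diag(\eta)A'_{P'\Omega'}.$ Let $L$ be the algebraic closure of $\Q(A'_{\Omega'\Omega'},W_1,W_2).$ It contains the entries of $\tilde A'.$ The passage from $A'$ to $W_1$ and $W_2$ merely rescales independent variables. Therefore
\begin{equation}\label{free}
\xi,\ \eta\ \text{ and the nonzero entries of }A'_{P'P'}\text{ are algebraically independent over }L.
\end{equation}

Let $x$ be $x_1$ or $x_j,$ and let $v$ be its neighbor from Lemma \ref{topology}(3). By Lemma \ref{pockets}, $v$ is pinned in $\Lambda/P.$ Take row $v$ of the identity $A_{\Omega P}U_P=U_\Omega A'_{\Omega'P'}$ and column $v$ of the identity $U_P^{-1}A_{P\Omega}=A'_{P'\Omega'}U_\Omega^{-1}.$ Since $x$ is the only neighbor of $v$ in $P,$ we obtain
\begin{equation}\label{rows}
U_{xc}=\kappa_x\frac{\rho^x_c}{\xi_c},\qquad (U^{-1})_{cx}=\kappa_x'\frac{\sigma^x_c}{\eta_c}\qquad(c\in P'),
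\end{equation}
where $\kappa_x,\kappa_x'$ are nonzero scalars and $\rho^x,\sigma^x$ are nonzero vectors with entries in $L.$

We first show that $P$ induces a connected graph. Let $P_1$ be the component of $x_1$ in this graph. It is an initial segment by Lemma \ref{topology}(1). Let $P_1'$ be the union of the components of $P'$ which meet the support of $\rho^{x_1}.$ Let $\phi$ be a right eigenvector of $A'_{P'P'},$ chosen algebraic over $\Q(A'_{P'P'}).$ Then $U_P\phi$ is an eigenvector of $A_{PP},$ and its value at $x_1$ is
\[
\kappa_{x_1}\sum_{c\in P'}\frac{\rho^{x_1}_c\phi_c}{\xi_c}.
\]
By \eqref{free} and Lemma \ref{eigen}, this is nonzero exactly when $\phi$ is supported in $P_1'.$ By Lemma \ref{eigen} again, it is nonzero exactly when $U_P\phi$ is supported in $P_1.$ The eigenvectors form a basis and each is supported in one component, so $P_1$ is matched with $P_1'.$ By the minimality of $j,$ we have $P_1=P.$

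Thus $P$ induces a path, and the entry $(A_{PP}^{\,i})_{x_1x_j}$ is nonzero exactly when $i\geq j-1.$ By \eqref{rows}, this entry is a nonzero multiple of
\[
\sum_{c,c'\in P'}\frac{\rho^{x_1}_c\,\sigma^{x_j}_{c'}}{\xi_c\,\eta_{c'}}\bigl((A'_{P'P'})^i\bigr)_{cc'}.
\]
By \eqref{free} the terms cannot cancel. So the supports of $\rho^{x_1}$ and $\sigma^{x_j}$ are at distance exactly $j-1$ in the graph induced by $P'.$ That graph has only $j$ vertices. A shortest path between the two supports therefore contains all of them, and each support is a single vertex.

Exchanging $x_1$ and $x_j$ shows that $\sigma^{x_1}$ is also supported at a single vertex. Hence row $x_1$ of $U$ and column $x_1$ of $U^{-1}$ each have one nonzero entry. Their product is $1,$ so these entries belong to the same vertex of $\Lambda'.$ This says that $\{x_1\}$ is matched, contrary to $j\geq2.$
\end{proof}

\begin{proof}[Proof of Theorem \ref{unique}]
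We prove the following by induction on the number of internal vertices. If $\Lambda$ is $4$-connected and planar, $\Lambda'$ is redundantly rigid, and $|E'|\leq|E|,$ then every intertwiner $U$ from a generic $A\in\cS(\Lambda)$ to a matrix $A'\in\cS(\Lambda')$ is monomial.

If there are no internal vertices, then $U=1.$ Otherwise, by Lemma \ref{partner} we may assume that $A'$ is generic, since a gauge transform only rescales the columns of $U.$ As $A_{BB}=A'_{BB},$ the two networks have the same edges between terminals. Delete these edges and their entries; $U$ remains an intertwiner. By Lemma \ref{key}, the first neighbor $x_1$ of some terminal $b$ is matched with a vertex $c.$ Identify $c$ with $x_1,$ and apply a gauge transform to $A'$ so that $U_{x_1x_1}=1.$

Now declare $x_1$ a terminal of both networks. Then $U$ is still an intertwiner, $\Lambda'$ is still redundantly rigid, and $\Lambda$ is still $4$-connected. Also $\Lambda$ is still planar, because $x_1$ lies on a face which contains an arc of the circle next to $b.$ By induction, $U$ is monomial.

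Finally, let $A$ and $A'$ be chains as in Definition \ref{determined}. By Lemma \ref{tails} their responses agree. Apply Kalman's theorem and the statement just proved to a generic gauge transform of $A$ (Lemma \ref{rigidfinite}). This gives a monomial intertwiner $U$ from $A$ to $A'.$ The vector $h=U\one$ equals $1$ on $B$ and satisfies $Ah=h$ on $I.$ By \eqref{harmonic}, $U\one=\one,$ so $U$ is a permutation matrix.
\end{proof}

\section{Proof of Theorem \ref{nonplanar}}

We build these networks one vertex at a time. A similar strategy is used for compartmental models with one input and output in \cite{MS}.

\begin{lemma}\label{addvertex}
Let $v$ be an internal vertex of $\Lambda.$ Suppose that $\Lambda-v$ is rigid and contains disjoint paths joining all neighbors of $v$ to distinct terminals. Then $\Lambda$ is rigid.
\end{lemma}

\begin{proof}
Take a generic matrix, list $v$ last, and multiply the entries leading into $v$ by $\epsilon$:
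\[
A=\begin{pmatrix}A_0&\epsilon c\\ w&a\end{pmatrix},\qquad
M=M_0+\frac{\epsilon\,f(z)g(z)}{z-a-\epsilon\,wR_0(z)c}.
\]
Here $R_0$ and $M_0$ belong to $A_0,$ and $f=J^TR_0c,$ $g=wR_0J.$ On vectors supported on the neighbors of $v,$ the maps $c\mapsto f(a)$ and $w\mapsto g(a)$ are injective. To see this, stop the disjoint paths at their first terminals, and specialize to $a=1$ and to the matrix $A_0$ whose only nonzero entries are ones along the paths in the appropriate direction.

Divide the derivatives of $M$ in $(c,w,a)$ by $\epsilon,$ and let $\epsilon\to0.$ The differential converges, coefficient by coefficient, to
\[
(\delta A_0,\delta c,\delta w,\delta a)\longmapsto dM_0(\delta A_0)+\delta\Bigl(\frac{fg}{z-a}\Bigr),
\]
where $A_0$ is held fixed in the last term. Suppose this vanishes. The double pole at $z=a$ gives $\delta a=0.$ The simple pole gives $\delta f(a)g(a)+f(a)\delta g(a)=0,$ so $\delta c=tc$ and $\delta w=-tw$ for a scalar $t.$ The last term then vanishes, and $\delta A_0$ is a gauge direction. The limiting kernel has dimension $n-k,$ so $A$ is regular for small $\epsilon>0.$
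\end{proof}

\begin{proof}[Proof of Theorem \ref{nonplanar}]
(1) Build $\Lambda$ from its terminals by repeatedly adding a path with distinct old ends, new edges, and new intermediate vertices (possibly none). This is possible because each component of the unused vertices has at least two neighbors. Every stage is a $2$-connected network. So, by Menger's theorem, any two of its vertices have disjoint paths to terminals.

In $\Lambda^\circ$ each added path has at least one intermediate vertex. Add these vertices in order. The last has two earlier neighbors, which have disjoint paths to terminals, and the others have one earlier neighbor. By Lemma \ref{addvertex}, $\Lambda^\circ$ is rigid. This argument does not need $\Lambda$ to be connected. Now apply Lemma \ref{rigidfinite}.

(2) Deleting a vertex or an edge from $\Lambda$ leaves a $2$-connected network. Deleting a vertex from $\Lambda^\circ$ leaves the subdivision of such a network, possibly with some pendant vertices. Hence $\Lambda^\circ$ is rigid and redundantly rigid. It also has no triangles.

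We repeat the induction in the proof of Theorem \ref{unique} for pairs of networks with these three properties, all of which survive the inductive step. Only Lemma \ref{key} must be replaced. The matched sets $C$ and $C'$ of Lemma \ref{neighbors} now contain no edges. So $U_C$ conjugates two diagonal matrices with distinct entries and is monomial. Thus each vertex of $C$ is matched.

(3) Start from the terminals, add the origin, and then add the other vertices $x$ in order of increasing coordinate sum. The earlier neighbors of $x$ are the points $x-e_i$ with $x_i>0.$ Order the indices with $x_i>0$ cyclically. The $i$th path from $x$ lowers coordinate $i$ to zero, then the next coordinate, and so on, stopping at a unit vector.

These paths meet only at $x.$ Indeed, at any later point of the $i$th path, either the altered coordinates form a proper cyclic interval beginning at $i,$ or all are altered and only the one preceding $i$ is nonzero. In both cases the point determines $i.$ So the box is rigid by Lemma \ref{addvertex}, and finitely determined by Lemma \ref{rigidfinite}. If $m\geq2d$ and $k<d,$ then
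\[
2|E|=2dn(1-1/m)\geq(2d-1)n\geq(2k+1)n,
\]
and Lemma \ref{count} applies.
\end{proof}

As in the case of trees \cite{DGM}, only finitely many values of the hitting law are needed.

\begin{corollary}\label{horizon}
Theorems \ref{finite}, \ref{unique} and \ref{nonplanar} remain true if the hitting law is replaced by the numbers $\prob(\tau=t,\ X_\tau=o_j)$ with $t\leq3^{k+1}n.$
\end{corollary}

\begin{proof}
Each augmented chain has at most $N=n+\sum_jl_j<3^{k+1}n/2$ transient states. By the Cayley--Hamilton theorem, the difference of the sequences $\prob(\tau=t,\ X_\tau=o_j),$ $t\geq1,$ for two such chains satisfies a linear recurrence of order at most $2N.$ If its first $2N$ terms vanish, it vanishes identically.
\end{proof}

\end{document}
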